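# Buffer Thresholds for Sparse Implicit Kernel Learning on Separable I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

SILK, the bounded memory kernel learner of Cheng et al., shrinks its coefficients by $1-\tau$ in every round and keeps the $\omega$ largest. Its known truncation bound needs $\omega$ of order at least $1/\tau$. We ask how far this requirement can be lowered, for the binary hinge loss on data separable with a margin. On i.i.d. data, up to logarithms and powers of the margin, $\tau^{-2/3}$ slots preserve a Perceptron-type mistake bound for every distribution, and $\sqrt{N/\tau}$ slots do so for distributions on $N$ points. We then show that the exponent $1/2$ cannot be lowered. For $\omega\le\tau^{-1/2+\epsilon}$ and a large penalty constant, we construct a noise-free distribution on at most $\tau^{-\epsilon}$ points, with margin at least $\tau^{\epsilon/2}$, on which SILK errs in half of its first $1/\tau$ rounds with probability $\Omega_\epsilon(1)$. Explicit updates with the same discarding rule need only a buffer independent of $\tau$.

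## 1 Introduction

An online kernel classifier receives an instance $\boldsymbol x_t$, predicts its label $y_t\in\{\pm1\}$ using a function $f_t$ in a reproducing kernel Hilbert space $\mathcal H$, and then revises $f_t$. Write $z_t=y_tk(\boldsymbol x_t,\cdot)$, so that a mistake means $\langle f_t,z_t\rangle\le0$. For the hinge loss with unit margin, the ILK algorithm of Cheng et al. [1] performs the implicit update

$$f_{t+1}=qf_t+\alpha_tz_t,\qquad \alpha_t=\min\left\{qC,\ \frac{(1-\langle qf_t,z_t\rangle)_+}{\|z_t\|^2}\right\},\qquad q=1-\tau. \tag{1}$$

Here $\tau$ is the decay rate and $C$ is the penalty constant. The sparse variant, SILK, discards the smallest coefficient whenever more than $\omega$ are stored.

Following Kivinen et al. [2], truncation is justified in [1] by the exponential decay of old coefficients. The resulting factor $(1-\tau)^\omega$ is useful only when $\tau\omega$ is large. Yet the MNIST experiments of [1] use $\tau=0.00005$ and $\omega=128$, so that $\tau\omega=0.0064$. Can SILK be guaranteed to work when the terms it discards have had almost no time to decay?

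In this paper we show that on separable data it can, and we find the limit of such guarantees. The table gives the buffer size needed, ignoring logarithms, factors $\tau^{\pm\epsilon}$, and powers of the margin and of $N$. The lower bounds assume that $C$ is large.

| Update | Separable data | Buffer size |
|---|---|---|
| implicit (SILK) | arbitrary order | at least $\tau^{-1}$ |
| implicit (SILK) | i.i.d. | between $\tau^{-1/2}$ and $\tau^{-2/3}$ |
| implicit (SILK) | i.i.d. on $N$ points | $\tau^{-1/2}$, necessary and sufficient |
| explicit | arbitrary order | independent of $\tau$ |

## 2 Implicit Updates with a Finite Buffer

Throughout, $\mathcal H$ is separable, $0<\tau\le1/2$, $2\le C\le\infty$ and $f_1=0$. The buffer starts with $\omega$ zero coefficients. As in [1], every stored observation takes its own slot, even if it repeats an earlier one. Put

$$h_t=qf_t,\qquad \ell_t(z)=(1-\langle h_t,z\rangle)_+ .$$

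After step (1) there are $\omega+1$ nonnegative coefficients. Let $\beta_t$ be the smallest, with ties broken arbitrarily, and let $\tilde z_t$ be its vector. SILK sets

$$f_{t+1}=h_t+\alpha_tz_t-\beta_t\tilde z_t. \tag{2}$$

**Definition 1** *A sequence or distribution of observations is $B$-separable if some $u$ with $\|u\|\le B$ satisfies $\langle u,z\rangle\ge1$ for all its observations $z$, and all of them have $\|z\|\le1$.*

Note that $B\ge1$.

**The Dual Potential** Let $W_t$ be the sum of the coefficients of $f_t$. As in the primal-dual analysis of [5], we track $D_t=W_t-\frac12\|f_t\|^2$. Since $W_t\le\langle u,f_t\rangle\le B\|f_t\|$, we always have $D_t\le B^2/2$, and

$$D_t\ge-B^2\quad\Longrightarrow\quad \|f_t\|\le3B,\quad W_t\le3B^2,\quad \beta_t\le3B^2/\omega,\quad \ell_t\le4B. \tag{3}$$

Expand (2), using $\|\alpha z-\beta\tilde z\|^2\le\frac32\alpha^2\|z\|^2+3\beta^2$ and $\alpha_t\|z_t\|^2\le\ell_t(z_t)$. This gives

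$$D_{t+1}\ge qD_t+\tfrac14\alpha_t\ell_t(z_t)-\xi_t,\qquad \xi_t:=\beta_t\ell_t(\tilde z_t)+\tfrac32\beta_t^2. \tag{4}$$

The main cost of a discard is thus governed by the current loss of the discarded observation, as in the analysis of the Forgetron [4].

## 3 Theoretical Analysis

Let $M$ be the number of mistakes in $T$ rounds. For $\delta\in(0,1)$ put $L=\ln(4BT/(\tau\delta))$ and $H=\lceil1/\tau\rceil$. The symbol $\lesssim$ hides absolute constants.

### 3.1 Mistake Bound

**Theorem 2** *There is an absolute constant $K$ with the following property. Let the observations be i.i.d. from a $B$-separable distribution, and suppose that either*

*(a) the distribution is supported on $N$ points and $\omega\ge KB^{3/2}L\sqrt{N/\tau}$, or*

*(b) $\omega\ge KB^3L^3\tau^{-2/3}$.*

*Then with probability at least $1-\delta$, SILK satisfies*

$$M\le12B^2(1+\tau T). \tag{5}$$

Call an interval $I\subseteq[1,T]$ of at most $H$ rounds *safe* if $D_s\ge-B^2$ for all $s\le\max I$. Define $A_I=\sum_{t\in I}\alpha_t\ell_t(z_t)$ and $R_I=\sum_{t\in I}\xi_t$.

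**Lemma 3** *Under (a) or (b), with probability at least $1-\delta$, every safe interval has $R_I\le B^2/4+A_I/48$.*

**Proof of Theorem 2** Sum (4) over a safe interval. Since $\tau H\le2$, we get $A_I/4\le\frac52B^2+R_I$. Lemma 3 then yields $A_I\le12B^2$ and $R_I\le B^2/2$.

Suppose $D_s\ge-B^2$ for all $s\le t$. Cut $[1,t]$ into intervals of length $H$, working backwards from $t$. Unrolling (4) from $D_1=0$ gives

$$D_{t+1}\ge-\frac{B^2}2\sum_{j\ge0}\exp(-j)\ge-B^2.$$

By induction, all intervals of at most $H$ rounds are safe. A mistake has $\ell_t(z_t)\ge1$ and $\alpha_t\ge1$, so $M\le12B^2\lceil T/H\rceil$. ∎

With $\xi_t=0$, the same proof gives (5) for ILK on every $B$-separable sequence.

### 3.2 The Loss of Discarded Observations

To prove Lemma 3 we must compare discarded observations with fresh ones while the predictor moves. The next lemma does this for a whole path at once. It adapts the PAC-Bayes margin argument of [6, 7], using a Brownian prior.

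**Lemma 4** *Fix $x>0$ and an interval $I'\subseteq[1,T]$. With probability at least $1-\delta'$, the following holds for all finite sequences $h^1,h^2,\dots$ in $\mathcal H$ with $\|h^1\|\le3B$ and $\sum_i\|h^{i+1}-h^i\|\le B$. With $\psi(z)=\max_i(1-\langle h^i,z\rangle)$,*

$$\#\{t\in I':\psi(z_t)>3x/4\}\lesssim|I'|\Pr_z(\psi(z)>x/4)+B^2L/x^2+1+\ln(1/\delta').$$

**Proof** Take an orthonormal basis $(\phi_j)$, independent standard Brownian motions $\Xi_j$ on $[0,1]$, and $\nu^2=x^2/(32L)$. Let $P$ be the law of the coordinates $(\nu\Xi_j)_j$, and put $G(s,z)=\sum_j\nu\Xi_j(s)\langle\phi_j,z\rangle$.

Let the path $\pi$ start at $0$, reach $h^1$ at time $1/2$, and then follow the polygon through the $h^i$, always with speed at most $6B$. Let $Q$ be $P$ shifted by $\pi$, so that $G(s,z)$ gains the term $\langle\pi(s),z\rangle$. The Cameron–Martin formula gives

$$\mathrm{KL}(Q\|P)=\frac1{2\nu^2}\int_0^1\|\pi'\|^2\lesssim B^2L/x^2.$$

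Let $\chi(z)$ indicate that $\max_{s\ge1/2}(1-G(s,z))>x/2$. Under $P$, the reflection principle gives $\sup_s|G(s,z)|\le x/4$ except with probability $2\exp(-L)\le1/(2T)$. Hence $\mathbb E_Q\chi(z)\ge1/2$ when $\psi(z)>3x/4$, and $\mathbb E_Q\chi(z)\le1/(2T)$ when $\psi(z)\le x/4$.

For fixed $G$, the variable $Y=\sum_{t\in I'}\chi(z_t)-2|I'|\mathbb E_z\chi(z)$ satisfies $\mathbb E\exp(Y)\le1$. By Markov's inequality, $\mathbb E_P\exp(Y)\le1/\delta'$ with probability at least $1-\delta'$. On that event, the Donsker–Varadhan inequality gives $\mathbb E_QY\le\mathrm{KL}(Q\|P)+\ln(1/\delta')$ for all $Q$ simultaneously. ∎

**Proof of Lemma 3** Let $V_I=\sum_{t\in I}\mathbb E_z\ell_t(z)^2$, where $z$ is a fresh observation. For adapted $X_t\in[0,1]$, the process $\exp\sum_t(\frac12\mathbb E[X_t\mid\text{past}]-X_t)$ is a supermartingale. Apply this to $X_t=\min\{1,\ell_t(z_t)^2/(16B^2)\}$ and take a union bound over intervals. On safe intervals $\alpha_t\ge\ell_t(z_t)/(4B)$. So with probability $1-\delta/2$, all safe intervals satisfy

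$$V_I\lesssim BA_I+B^2L,\qquad\text{hence}\qquad \sqrt{V_I}\lesssim B^{3/2}\sqrt L\,\bigl(1+\sqrt{A_I}/B\bigr). \tag{6}$$

An observation older than $n=\lceil4HL\rceil$ rounds has coefficient at most $3B^2\exp(-4L)$. By (3), such observations and all the terms $\frac32\beta_t^2$ together contribute at most $B^2/16$ to $R_I$, for large $K$. Let $S_I$ be the sum of $\ell_t(\tilde z_t)$ over the remaining observations discarded in $I$. Then $R_I\le B^2/16+3B^2S_I/\omega$. Since $\sqrt{A_I}/B\le1+A_I/(4B^2)$, it suffices to prove

$$S_I\le\frac\omega{40}\bigl(1+\sqrt{A_I}/B\bigr). \tag{7}$$

**Case (a).** If $N\ge H$, then $S_I\le4BH\le4B\sqrt{NH}$, and (7) follows. Otherwise, a Chernoff bound shows that with probability $1-\delta/2$, each point $z$ occurs $\lesssim n\Pr(z)+L$ times in every window of $n+H$ rounds.

Points with $n\Pr(z)<L$ contribute $\lesssim B\min\{NL,H\}\le B\sqrt{NHL}$ to $S_I$. By two applications of Cauchy–Schwarz, the others contribute

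$$\lesssim\sum_z\Bigl(n\Pr(z)\sum_{t\in I}\ell_t(z)^2\Bigr)^{1/2}\le\sqrt{nNV_I}.$$

Together with (6), this proves (7).

**Case (b).** Put $\gamma=1+H/\omega$. Since $\alpha_t=\beta_t+W_{t+1}-qW_t$, equations (2) and (3) show that the path $(h_t)_{t\in I}$ has length $\lesssim B^2\gamma$.

Let $\eta=\eta_0/L$ for a small constant $\eta_0$. Consider the $O(L)$ levels $x=2^j\eta\omega/H\le4B$ with $j\ge0$. If $Z(x)$ counts the terms of $S_I$ that exceed $x$, then

$$S_I\le\eta\omega+2\sum_xxZ(x).$$

With probability $1-\delta/2$, Lemma 4 holds for all levels and intervals, with additive term $\lesssim B^2L/x^2$.

Fix a level $x$. Let $\sigma=Hx/\eta$ if $x\le\eta$, and $\sigma=n$ otherwise. Then $\min\{\omega,H\}\le\sigma\lesssim HLx/\eta$. Greedily cut $I$ into $\lesssim B\gamma$ *cells*, each with at most $\sigma$ rounds and path length at most $B$. Cut the cells further into a total of $\lesssim B^2\gamma/x$ *blocks* of path length at most $x/8$. Call a block *long* if it has at least $m$ rounds, where $m>0$ is chosen below. The discards counted by $Z(x)$ are of three kinds.

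*Age above $\sigma$.* These occur only if $x\le\eta$. Each occupied a slot for $\sigma$ rounds of a common window of $O(H)$ rounds. There are therefore $\lesssim\omega H/\sigma=\eta\omega/x$ of them.

*Discarded in a short block.* There are $\lesssim mB^2\gamma/x$ of these.

*All others.* In each cell, apply Lemma 4 to the first predictors of its long blocks. The observations in question have $\psi>3x/4$, and they arrived within a window of $O(\sigma)$ rounds. A point whose loss exceeds $x/4$ at the start of a block has loss above $x/8$ throughout that block. Hence

$$\Pr_z(\psi>x/4)\le\frac{64V_{\rm cell}}{mx^2}.$$

Summing over cells, there are $\lesssim\sigma V_I/(mx^2)+B^3\gamma L/x^2$ such discards.

Altogether,

$$xZ(x)\lesssim\eta\omega+mB^2\gamma+\frac{HLV_I}{\eta m}+\frac{B^3\gamma LH}{\eta\omega}.$$

Lemma 4 is uniform over paths, so we may optimize $m$ after seeing the data. Summing over levels gives

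$$\frac{S_I}\omega\lesssim\eta_0+BL^2\sqrt{\frac{V_I}{\eta_0}\cdot\frac{\gamma H}{\omega^2}}+\frac{B^3L^3}{\eta_0}\cdot\frac{\gamma H}{\omega^2}.$$

Under (b), $\gamma H/\omega^2\lesssim(KB^3L^3)^{-2}$. Using (6), and choosing first $\eta_0$ small and then $K$ large, we obtain (7). ∎

### 3.3 Lower Bound

**Theorem 5** *For every $\epsilon\in(0,1/4)$ there are $\tau_0,P_0>0$ such that the following holds for all $\tau\le\tau_0$, with $T=\lfloor1/\tau\rfloor$ and the linear kernel.*

*(a) Let $\omega\le\tau^{-1/2+\epsilon}$ and $C\ge\tau^{-1/2}$. There is a $B$-separable distribution on $N$ points, with $B^2,N\le\tau^{-\epsilon}$, such that on i.i.d. draws SILK has $M\ge T/2$ with probability at least $P_0$.*

*(b) Let $\omega\le\tau^{-1+\epsilon}$ and $C\ge\tau^{-1}$. There is a $B$-separable sequence on $N$ points, with $B^2,N\le\tau^{-\epsilon}$, on which SILK has $M\ge T/2$.*

The proof is in Section 4. On the same data ILK makes at most $24\tau^{-\epsilon}$ mistakes. The exponent $1/2$ in Theorem 2(a) therefore cannot be reduced, even at the price of arbitrary fixed powers of $B$, $N$ and $L$. Part (b) shows that the i.i.d. assumption cannot be dropped.

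The failure is specific to the implicit step, as the explicit update of [2] shows.

**Proposition 6** *In (2), let $\alpha_t=1$ if $\langle f_t,z_t\rangle\le1$, and $\alpha_t=0$ otherwise. If $\omega\ge128B^3$, then $M\le8B^2(1+\tau T)$ on every $B$-separable sequence.*

**Proof** Let $\Phi_t=2W_t-\frac12\|f_t\|^2\le2B^2$. If $\Phi_t\ge0$, then $\|f_t\|\le4B$ and $\beta_t\le4B^2/\omega$. An insertion with $\alpha_t=1$ raises $\Phi$ by at least $1/2$. The discard that follows lowers it by at most $8B\beta_t\le1/4$. If $\alpha_t=0$, then $\beta_t=0$. By induction, $\Phi_{t+1}\ge q\Phi_t+\alpha_t/4\ge0$. Summing over $t$ proves the claim. ∎

## 4 The Construction

Two nearly opposite points, accepted in turn, receive large coefficients that almost cancel. If their lengths differ, so do their coefficients. SILK then discards all copies of one point before any copy of the other, and the cancellation is lost. We use this to multiply the stored coefficients repeatedly, until even a misclassified point cannot enter the buffer.

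The pair must stay away while its copies are discarded, so we give it probability about $1/\omega$. Storing $\omega$ copies then takes $\omega^2$ rounds, and these must fit within the decay time $1/\tau$. This is the source of the square root.

**Parameters** If $\omega\le\tau^{-\epsilon}/4$, take the uniform distribution on $4\omega$ orthonormal vectors. Each round is then a mistake with conditional probability at least $3/4$, which proves both parts.

Otherwise, fix an integer $J\ge100/\epsilon$ and set

$$\Lambda=\omega^{1/(4J+179)},\qquad \theta_i=\Lambda^{4(i-J)+2},\qquad U_i=\Lambda^{-4}\omega\theta_i=\Lambda^{177+4i},\qquad \kappa=\Lambda^{-150}.$$

Then $\Lambda^{400}\le\tau^{-\epsilon}$, and $\Lambda$ is at least a fixed positive power of $1/\tau$. Notation in this section is local. Asymptotics are for $\tau\to0$, with constants that depend on $\epsilon$.

**Vectors** We use the following basic vectors, and write $|e|$, $|d|$, and so on for their norms.

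| Vectors | Norm |
|---|---|
| $v$; $s_i,r_i$ $(0\le i\le J)$; $p_i,g_i$ $(0\le i<J)$ | $1$ |
| $e_i$ $(0\le i\le J)$ | $\Lambda^{-100}$ |
| $d_i$ $(1\le i\le J)$ | $\Lambda^{-104}$ |
| $m_i$ $(0\le i\le J)$; $n_i$ $(0\le i<J)$ | $\Lambda^{-108}$ |
| $a$ | $\Lambda^{-109}$ |

Inner products between distinct vectors are zero unless listed below. Each formula applies whenever both of its vectors exist. The first group lets one point replace the copies of another:

$$\begin{gathered}\langle d_{i+1},e_i\rangle=\Lambda^3|d|^2,\qquad \langle d_{i+1},p_i\rangle=\Lambda^2|d|^2,\qquad \langle e_{i+1},p_i\rangle=-\Lambda^3|e|^2,\\ \langle m_i,d_i\rangle=\Lambda^3|m|^2,\qquad \langle m_i,e_i\rangle=\Lambda^2|m|^2.\end{gathered}\tag{8}$$

The second group switches points on and off:

$$\begin{gathered}\langle s_i,p_{i-1}\rangle=1/\Lambda,\qquad \langle s_i,r_i\rangle=\langle s_i,g_i\rangle=-1/\Lambda,\qquad \langle s_i,n_i\rangle=-\theta_i/U_i,\\ \langle s_i,m_i\rangle=\langle g_i,d_{i+1}\rangle=-\kappa,\qquad \langle s_i,e_i\rangle=-\kappa\ \ (i\ge1),\qquad \langle s_0,e_0\rangle=\kappa,\\ \langle r_i,m_i\rangle=\langle r_i,n_{i-1}\rangle=\kappa,\qquad \langle r_i,n_i\rangle=-\kappa,\qquad \langle r_i,d_i\rangle=\langle r_i,e_i\rangle=-|e|^2.\end{gathered}\tag{9}$$

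The third group starts and ends the process:

$$\begin{gathered}\langle a,e_0\rangle=|a|^2/2,\qquad \langle r_J,v\rangle=-\Lambda^{3/2}/U_J,\\ \langle a,x\rangle=5|a|^2\quad\text{for }x\in\{v,d_i,m_i,g_i\}\cup\{e_i,s_i:i\ge1\}\cup\{r_i:i<J\},\\ \langle r_J,x\rangle=|x|/\Lambda\quad\text{for }x\in\{a,s_0\}\cup\{g_i,r_i:i<J\}.\end{gathered}\tag{10}$$

There are $O(1)$ vectors, and all their correlations are $O(1/\Lambda)$. Their normalized Gram matrix is thus $I+o(1)$, so such vectors exist. Define

$$w_i=m_i+n_i,\qquad b_i=w_i+p_i,\qquad c_i=w_i-p_i/\Lambda .$$

**Distribution** All labels are $+1$. Put $t_0=\Lambda^{-19}/\tau$. There are three classes of points.

- *Rare:* each $g_i$ has probability $\omega^{-2}$, and $s_0/U_0$ has probability $1/t_0\le\omega^{-2}$.
- *Medium:* each of $b_i,c_i,m_i,r_i$, and each $s_i$ with $i\ge1$, has probability $1/\omega$.
- *Frequent:* $v$ has probability $3/4$, and $a$, the $d_i$ and the $e_i$ share the remainder equally.

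Choose $u$ in the span of the basic vectors, with inner product $0$ with each $n_i$ and $p_i$, $U_0$ with $s_0$, and $1$ with the rest. Every point has margin $1$, and $\|u\|^2=O(\Lambda^{354})$. Halving all points puts them in the unit ball. This multiplies the coefficients and $\|u\|^2$ by four and changes nothing else, so we ignore it.

**Removing the Decay** Put $F=q^{-t}h_t$ and $\rho_t=q^{-t}\le4$. Call $\langle F,z\rangle$ the *score* of $z$, and $\Delta(z)=\rho_t-\langle F,z\rangle$ its *deficit*. A draw of $z$ is offered the *weight* $\Delta(z)_+/\|z\|^2$, and stored weights never change. All weights below are $O(\omega\Lambda^{200})$, so the cap $qC$ is never reached.

A draw is *accepted* if it is stored with positive weight. Otherwise $F$ is unchanged. Acceptance sets the point's deficit to zero, just before the accompanying discard.

Stored weights will be of two kinds. There are $O(1)$ *heavy* weights, of size $\Omega(\Lambda^{176})$, which are never discarded. All others are $O(\Lambda^2)$. The copies of a point that carry these small weights form its *pile*.

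**The Script** We consider the following course of events.

1. *Filling.* The first two draws are $a$ and $e_0$. Further draws of $e_0$ fill the buffer. The point $s_0/U_0$ first appears at a time in $[t_0,2t_0]$, and the next non-frequent draws are $m_0$ and $r_0$.
2. *Slow phase $i$.* The next non-frequent draw is $c_i$. From then on, $b_i$ and $c_i$ are accepted alternately. The phase ends at the next rare draw. This draw is $g_i$, and it comes when between one and two thirds of the pile of $e_i$ has been discarded.
3. *Fast phase $i+1$.* Draws of $d_{i+1}$ are accepted until a copy of $c_i$ is discarded. Then $s_{i+1}$ is drawn. Draws of $e_{i+1}$ are accepted until a copy of $d_{i+1}$ is discarded. Then $c_i$, $m_{i+1}$ and $r_{i+1}$ are drawn in this order. No other non-frequent point appears.

Steps 2 and 3 are repeated for $i=0,\dots,J-1$. Pile sizes in the script are determined by counting, so the script defines an event on the draws alone.

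This event has probability $\Omega(1)$, because it consists of $O(1)$ successive requirements of constant conditional probability. For filling this is immediate. A fast phase requires $O(\omega)$ draws of given frequent points before the next non-frequent draw, and it prescribes the identity of $O(1)$ medium draws. In a slow phase, each alternation step precedes the next rare draw with probability $1-\Theta(1/\omega)$. With constant probability, that draw falls in the prescribed range of $\Theta(\omega)$ steps and equals $g_i$.

With probability $1-o(1)$, up to time $T$, each frequent point appears in every window of $\Lambda$ rounds and each medium point in every window of $\Lambda\omega$ rounds. We assume this as well. Put $\zeta=|m|^2\theta_0=\Lambda^{-35}/\omega$. Since $\tau\omega^2\le\Lambda^{-400}$,

$$\rho_t\text{ grows by }o(\zeta)\text{ between consecutive scripted draws.} \tag{11}$$

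After filling there are $O(\omega)$ scripted draws, over which $\rho_t$ grows by $o(\omega\zeta)$. The script ends by time $O(t_0)=o(T)$, with $\rho_t=1+O(\Lambda^{-19})$.

We now show by induction over time that SILK follows the script. We first compute the scripted weights, assuming that earlier unscripted draws were rejected. We then verify the rejections.

**Filling** The first two draws receive heavy weights $\rho_1/|a|^2$ and $(\frac12+o(1))/|e|^2$. After each later draw of $e_0$, the quantity $\Delta(e_0)/|e|^2$ equals the weight just discarded, which is at most the smallest stored weight. By (11), the next offer exceeds that smallest weight by at most $o(\theta_0)$. All weights in the pile therefore stay within $o(\theta_0)$ of each other. Together with the last discarded weight, they sum to $(\rho_t-\rho_2)/|e|^2$. When $s_0/U_0$ arrives, this sum is $\Theta(\omega\theta_0)$, so each weight is $\Theta(\theta_0)$.

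**Heavy Weights** The draw of $s_0/U_0$ has deficit $1+o(1)$ and adds $\Theta(U_0)s_0$ to $F$. The remaining heavy weights are as follows, up to constant factors.

| Point | Main source of its deficit | Deficit | Weight |
|---|---|---|---|
| $s_i$, $i\ge1$ | pile of $c_{i-1}$ | $U_i$ | $U_i$ |
| first $e_i$, $i\ge1$ | $s_i$ | $\kappa U_i$ | $\Lambda^{50}U_i$ |
| $c_{i-1}$ in fast phase $i$ | $s_i$ | $U_i/\Lambda^2$ | $U_i$ |
| $m_i$ | $s_i$ | $\kappa U_i$ | $\Lambda^{66}U_i$ |
| $r_i$ and $g_i$ | $s_i$ | $U_i/\Lambda$ | $U_i/\Lambda$ |
| first $d_{i+1}$ | $g_i$ | $\kappa U_i/\Lambda$ | $\Lambda^{57}U_i$ |

The first row is derived in the fast phase below. For the other rows we must check that all competing terms are smaller.

Until $s_{i+1}$ is drawn, the piles have total weight $O(\Lambda^7U_i)$. An inner product between one of $d,e,m,n$ and one of $b,c,d,e$ is $O(\Lambda^3|e|^2)$. Through such inner products,

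$$\text{the piles move any score by }O(\Lambda^{-40}\kappa U_i). \tag{12}$$

Constants are negligible, since $\kappa U_i\ge\Lambda^{27}$. The heavy copies of $d_i$ and $e_i$ contribute $O(\Lambda^{-10}\kappa U_i)$ to the score of $m_i$, $O(\Lambda^{-5}\kappa U_i)$ to that of $d_{i+1}$, and $O(\Lambda^2\kappa U_i)$ to that of $c_{i-1}$. All competing terms for $r_i$ and $g_i$ are $O(\Lambda^{-5}U_i)$. This confirms the table.

**Slow Phase** At the start of slow phase $i$, the pile of $e_i$ has $\Theta(\omega)$ weights of size $\Theta(\theta_i)$. The only other pile is that of $d_i$, for $i\ge1$, with weights $\Theta(\theta_i/\Lambda)$.

Let $y=\Delta(w_i)$. When $m_i$ was accepted, its deficit became zero, while $s_i$ gave $n_i$ the score $-\Theta(\theta_i)$. The point $r_i$ is orthogonal to $w_i$, and the two intervening discards change $y$ by $o(\theta_i)$. The phase thus starts with $y=\Theta(\theta_i)$ and $\langle F,p_i\rangle=0$. At all times,

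$$\Delta(b_i)+\Lambda\Delta(c_i)=(1+\Lambda)y. \tag{13}$$

By (8) and (11), a discard and the wait that follows it raise both deficits by $\Theta(\Lambda^2|m|^2\theta_i)$. The point just accepted is therefore offered $o(\theta_i/\Lambda)$ and is rejected. By (13), its partner is offered $(1+o(1))\Lambda y$ if it is $b_i$, and $(1+o(1))\Lambda^2y$ if it is $c_i$. The latter formula also covers the first draw of $c_i$.

Storing a weight $\lambda$ lowers $y$ by $2|m|^2\lambda$. Over two acceptances,

$$y\ \longmapsto\ \bigl(1-(2+o(1))\Lambda^2|m|^2\bigr)y+\Theta(\Lambda^2|m|^2\theta_i).$$

Hence $y$ stays $\Theta(\theta_i)$ and the alternation continues. The pile of $d_i$ is discarded first, followed by part of the pile of $e_i$. When $g_i$ arrives, $b_i$ and $c_i$ each have a pile of $\Theta(\omega)$ copies, with weights $\Theta(\Lambda\theta_i)$ and $\Theta(\Lambda^2\theta_i)$ respectively.

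Let $\mu_i$ be the total weight of $b_i$ minus $1/\Lambda$ times the total weight of $c_i$. Throughout this phase, $\mu_i=\langle F,p_i\rangle=O(\Lambda\theta_i)=o(1)$.

**Fast Phase** After its heavy update, $d_{i+1}$ owes each new deficit to the preceding discard, up to $o(\zeta)$. By (8), discarding a copy of $e_i$ or $b_i$ produces an offer of $\Theta(\Lambda^3\theta_i)$. This exceeds the weights of all older piles. So $d_{i+1}$ replaces the rest of the pile of $e_i$, and then the whole pile of $b_i$. The first discard of $c_i$ makes its deficit negative, and it stops.

Now $\mu_i=-\Theta(\Lambda U_{i+1})$, so $s_{i+1}$ has deficit $\Theta(U_{i+1})$, as the table states. Its acceptance triggers the heavy update of $e_{i+1}$. By (8), each discarded copy of $c_i$ then produces an offer of $\Theta(\Lambda^4\theta_i)$ for $e_{i+1}$, which thus replaces that pile. The next discard is a copy of $d_{i+1}$, which is orthogonal to $e_{i+1}$. The offers to $e_{i+1}$ fall to $o(\theta_0)$, and it stops.

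Both points remain rejected until $m_{i+1}$ arrives. For $e_{i+1}$, the heavy copy of $c_i$ only raises the score. For $d_{i+1}$, each discard of $c_i$ raises the score by much more than $\zeta$, for a total of $\Theta(\Lambda^3|d|^2U_{i+1})$. The heavy copy of $c_i$ and the $O(1)$ discards of $d_{i+1}$ take back only an $O(1/\Lambda)$ fraction of this.

The two new piles have $\Theta(\omega)$ copies each, with weights $\Theta(\theta_{i+1}/\Lambda)$ and $\Theta(\theta_{i+1})$. This is the starting state of the next slow phase.

**Points Before Their Turn** The point $a$ contributes at least $5$ to the score of every point other than $a$, $e_0$ and $s_0/U_0$. Once the main source in the table has acted on a point, the script allows no unscripted draw of it before its turn. The same is true of $b_i$ and $c_i$ after $s_i$.

By (8)–(10), only two other effects can lower the score of a point before its turn. The first is that of $\mu_i$ on $d_{i+1}$, $e_{i+1}$ and $s_{i+1}$. It is $o(1)$ during the slow phase, and the later fall of $\mu_i$ raises the score of $e_{i+1}$. The second is that of $d_i$ and $e_i$ on $r_i$. For $i=0$ it is at most $1$ in size. For $i\ge1$ it arises only in fast phase $i$, where $r_i$ is not drawn early.

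**Points After Their Turn** Each of these keeps a negative deficit whenever it can be drawn.

- The point $a$ gains $\Omega(\Lambda^{-18})$ from the heavy copy of $e_0$ and has no negative inner products. Meanwhile $\rho_t$ grows by only $O(\Lambda^{-19})$.
- Once the pile of $c_{i-1}$ is gone, the score of $s_i$ is dominated by its own weight $\Theta(U_i)$.
- The heavy copy of $m_i$ raises $d_i$ and $e_i$ by $\Omega(\Lambda^2\kappa U_i)$. Before that, $e_0$ is already raised by $\Theta(\kappa U_0)$ through $s_0$. Later decreases come only from (12) and from $r_i$, whose effect is smaller still.
- The point $r_i$ raises $m_i$ by $\Theta(\kappa U_i/\Lambda)$. Later decreases are covered by (12).
- At the heavy update of $c_{i-1}$, (12) gives $|\Delta(w_{i-1})|=O(1+\Lambda^{-40}\kappa U_i)$. By (13), that update leaves both $b_{i-1}$ and $c_{i-1}$ with deficits $o(\kappa U_i/\Lambda)$. Then $r_i$ raises both by $\Theta(\kappa U_i/\Lambda)$. Later changes are covered by (12).
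- For $i<J$, the point $r_i$ is orthogonal to $b_i$ and $c_i$. Each discard of $d_i$ or $e_i$ raises its score by $\Omega(|e|^2\theta_i/\Lambda)$, which is much more than $\zeta$. By (11), this protects it during slow phase $i$. The $\Omega(\omega)$ such discards together protect it for the rest of the script.

Rare points are not drawn again before the script ends. This completes the induction.

**The Final State** After $r_J$ is accepted, every stored weight is $\Omega(\theta_J/\Lambda)=\Omega(\Lambda)$. By (10), $r_J$ raises the scores of $a$, $s_0/U_0$, the $g_i$ and the earlier $r_i$ to $\Omega(\Lambda^2)$. With the list above, this shows that every point except $r_J$ and $v$ has score above $4$.

Up to time $T$, the point $r_J$ is offered at most $4$. The point $v$ has score $-\Theta(\sqrt\Lambda)$ and is offered $\Theta(\sqrt\Lambda)$. Both offers are rejected, so $F$ never changes again before time $T$. Every draw of $v$ is now a mistake. Since $v$ has probability $3/4$ and $(1-o(1))T$ rounds remain, Theorem 5(a) follows.

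For Theorem 5(b), present $a$, then $\lceil t_0\rceil$ copies of $e_0$, then the remaining scripted draws consecutively, and then $v$ until time $T$. Condition (11) now needs only $\tau=o(\zeta)$, which follows from $\tau\omega\le\Lambda^{-400}$. The rest of the argument is unchanged. ∎

## 5 Outlook and Discussion

On separable i.i.d. data, SILK tolerates buffers polynomially shorter than its decay time. On small supports the critical quantity is $\tau\omega^2$, rather than $\tau\omega$. The MNIST setting of [1] has $\tau\omega^2\approx0.82$, although our assumptions and constants do not cover that experiment.

At $\tau=0$, update (1) is the PA-I rule of Crammer et al. [3], for which Wang and Vucetic [8] proposed other budgeted variants. The closest analysis of removing small coefficients is that of Wang et al. [9]. They bound regret in terms of the average size of the perturbation, a bound that weakens when discards are comparable to insertions. The Forgetron [4], the randomized budget Perceptron [10], bounded online gradient descent [11] and Ahpatron [12] obtain guarantees for arbitrary sequences using different updates and removal rules. To our knowledge, Theorem 2 is the first mistake bound for SILK itself when $\tau\omega\ll1$.

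The lower bound of Dekel et al. [4] applies to all budgeted learners, but it needs $B^2>\omega$. We used their orthogonal example for very small buffers. Theorem 5 concerns one algorithm, and it allows $\omega$ to be an arbitrarily large fixed power of $B$, with i.i.d. sampling.

Our construction uses a large $C$ and points of unequal norm. It shows failure over one decay time, with a probability that depends on $\epsilon$, and it does not apply to variants that merge or project stored points. For unrestricted distributions, the exact exponent between $1/2$ and $2/3$ remains open.
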